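# A Sharp Sample Size Threshold for Rank Based Detection of Pure Dependence among Several Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some copula based tests of independence can be computed from fewer observations than there are variables. In fixed dimension, they also detect dependence that is absent from every proper subset of the variables. We determine how far these two properties can be combined. Consider $n$ independent observations on $d$ continuous random variables, any $d-1$ of which are independent. Fix $\epsilon>0$ and let $d\to\infty$. We identify a constant $\Lambda\in[\pi^2/4,\pi^2/3)$, given by a one-dimensional variational problem, at which a sharp transition occurs. If $n\le(\Lambda-\epsilon)d/\log d$, the ranks are asymptotically uniform in total variation. This holds uniformly over all such copulas, singular ones included. If $n\ge(\Lambda+\epsilon)d/\log d$, a simple rank test detects one such copula, whose density is bounded by 2. The lower bound extends, at least favorable marginals, to every test that keeps its level for all continuous marginals.

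## 1 Introduction

Ranks have been used to test independence since the early days of nonparametric statistics (see, e.g., Hoeffding 1948). For $d\ge3$ variables, a test has to look beyond pairs, since the variables can be dependent even when any $d-1$ of them are independent. We call this *pure dependence*. Deheuvels (1981) and Genest and Rémillard (2004) isolated such interactions by decomposing the empirical copula process. Kernel methods that are sensitive to them include those of Póczos et al. (2012), Pfister et al. (2018) and Liu et al. (2023).

For growing $d$, rate optimal rank tests were obtained by Han et al. (2017), Leung and Drton (2018) and Drton et al. (2020). Their alternatives involve pairwise dependence. Bücher and Pakzad (2022) derived null distributions for statistics that cover interactions up to a fixed order. Purely dependent copulas have been studied at the population level. Continuing the work of Nelsen and Úbeda-Flores (2012), Kokol Bukovšek et al. (2026) showed that their largest distance from independence is $2^{-d}$ in the uniform metric, but is as large as possible in the conditional metric $D_1$. These results do not say how many observations are needed to see the dependence.

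Our question comes from Roy et al. (2019), who built rank tests from a Gaussian kernel distance between copulas. They proved, using a purely dependent copula, that their measure is irreducible, and their four-dimensional simulations showed good power against pure dependence. They also pointed out that their tests, unlike that of Pfister et al. (2018), remain available for $n<d$. How small can $n$ be if a test is to have any power against pure dependence, whatever its kernel, bandwidths or aggregation rule?

We show that, as $d\to\infty$, the answer for rank tests is $(\Lambda+o(1))\,d/\log d$. Below this sample size, no purely dependent copula can be detected, even by a test designed for it. Above it, some can. We know of no earlier determination of either the order or the constant.

The ranks are a noisy version of a sample from the copula, and noise is known to hide high order dependence (see, e.g., Haramaty et al. 2018). Here, however, the noise in each coordinate is shared by all the observations, and this affects the constant. We handle it with an idea from quantum information theory: the maximum of a separable operator over product states is multiplicative under tensor powers (Harrow and Montanaro 2013).

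Section 2 defines $\Lambda$ and states the main theorem. Section 3 describes the lower bound and extends it to tests that are not based on ranks. Section 4 constructs tests that reach the threshold, and Section 5 discusses what remains open. The proofs are collected in the Appendix.

## 2 The detection threshold

Let $\Pi$ be the uniform copula on $[0,1]^d$, and let $\mathcal C_d$ be the class of copulas whose $(d-1)$-dimensional marginals are all uniform. This class contains the copula with density $2\,\mathbb I[\prod_j(u_j-\frac12)\ge0]$ used by Roy et al. (2019). It also contains singular copulas, such as the uniform distribution on $\{\sum_ju_j\in\mathbb Z\}$.

Take $n$ independent observations from a distribution with continuous marginals and copula $C$. Let $R_j^{(i)}$ be the rank of the $i$th observation in the $j$th coordinate, and let $\mathbb P_{C,n}$ be the distribution of the array of ranks. Define
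$$\Delta(d,n)=\sup_{C\in\mathcal C_d}\|\mathbb P_{C,n}-\mathbb P_{\Pi,n}\|_{TV}.$$
This is the largest excess of power over size that a rank test can have against a member of $\mathcal C_d$. It is nondecreasing in $n$.

Let $U$ be uniform on $[0,1]$ and put $K(u,v)=\min(u,v)-uv$. Define
$$\mathcal Q(\theta)=\int_0^1u(1-u)\theta'(u)^2\,du-\mathrm{Var}\,\theta(U),$$
and recall that $\mathrm{Var}\,\theta(U)=\iint K(u,v)\theta'(u)\theta'(v)\,du\,dv$. Let $\Theta$ be the set of smooth real functions on $[0,1]$ with $\int_0^1e^{\mathrm i\theta(u)}du=0$. Our constant is
$$\Lambda=\inf_{\theta\in\Theta}\mathcal Q(\theta).$$
Each $\theta\in\Theta$ describes a curve on the unit circle with mean zero. The second part of the next lemma says that curves on higher dimensional spheres do no better.

**Lemma 1.** *(a) We have $\pi^2/4\le\Lambda<\pi^2/3$.*

*(b) Let $\phi$ be a locally absolutely continuous map from $(0,1)$ to the unit sphere of a Hilbert space, with $\int\phi=0$ and $\int u(1-u)|\phi'|^2<\infty$. Then the arc length $\vartheta(u)=\int_{1/2}^u|\phi'|$ satisfies $\mathcal Q(\vartheta)\ge\Lambda$.*

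A rough calculation with three Legendre polynomials suggests $\Lambda\approx3.15$. Nothing below uses this value. We can now state the main result.

**Theorem 1.** *Fix $\epsilon\in(0,\Lambda)$ and let $d\to\infty$.*

*(a) If $n\le(\Lambda-\epsilon)d/\log d$, then $\Delta(d,n)\to0$.*

*(b) If $n\ge(\Lambda+\epsilon)d/\log d$, then $\Delta(d,n)\to1$.*

## 3 The lower bound

We may take the observations $\mathbf U^{(1)},\dots,\mathbf U^{(n)}$ to have uniform marginals. On $L^2([0,1]^n)$, let $P$ denote conditional expectation given the ranks. If $C$ has density $1+f$, then
$$\frac{d\mathbb P_{C,n}}{d\mathbb P_{\Pi,n}}-1=\sum_{\emptyset\ne A\subset\{1,\dots,n\}}P^{\otimes d}f^A,\qquad f^A=\prod_{i\in A}f(\mathbf U^{(i)}).\tag{1}$$
Put $N_a=\|P^{\otimes d}f^A\|^2$ for $|A|=a$, where the norm is that of $L^2$ under independence. A small perturbation reduces any $C\in\mathcal C_d$ to one with density at most $n^3$. The main work is therefore the following estimate.

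**Lemma 2.** *Fix $\tau,\epsilon>0$ and put $n=\lfloor\tau d/\log d\rfloor$. For all large $d$ and every $C\in\mathcal C_d$ with density at most $n^3$,*
$$N_a\le n^{-a(\Lambda/\tau-\epsilon)}\quad(1\le a\le n/\log^2n),\qquad N_a\le n^{-a(1/(3\tau)-\epsilon)}\quad(1\le a\le n).$$

To prove it, we dominate the action of $P$ by operators that treat the observations separately, and then process the coordinates one at a time. At most coordinates, an entropy bound forces each observation to behave like a curve of the kind in Lemma 1(b). This produces the constant $\Lambda$. A separate estimate removes the highly oscillating part of $f$, which allows us to include singular copulas.

The next theorem shows that discarding the invariance does not help when the marginals are unknown.

**Theorem 2.** *Suppose that a test based on $n$ observations has level $\alpha$ whenever the $d$ variables are independent and continuous. For every copula $C$, the infimum of its power over continuous marginals is at most $\alpha+\|\mathbb P_{C,n}-\mathbb P_{\Pi,n}\|_{TV}$. Under the condition of Theorem 1(a), this is $\alpha+o(1)$ uniformly over $C\in\mathcal C_d$.*

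In particular, this covers permutation tests based on the original observations. The proof uses the Ramsey reduction to order invariant procedures, familiar from Moran et al. (1985).

## 4 Tests that attain the threshold

For $\theta\in\Theta$, let $C_\theta$ have density $1+\cos\big(\sum_j\theta(u_j)\big)$. Integrating out any one coordinate removes the cosine, so $C_\theta\in\mathcal C_d$. We apply Rayleigh's test of circular uniformity to the estimated phases, using
$$Z_\theta=\sum_{i=1}^n\exp\Big(\mathrm i\sum_{j=1}^d\theta\big(R_j^{(i)}/(n+1)\big)\Big).$$

**Theorem 3.** *Fix $\theta\in\Theta$ and $\tau>\mathcal Q(\theta)$, and put $n=\lfloor\tau d/\log d\rfloor$. As $d\to\infty$, the test that rejects independence when $|Z_\theta|^2>n\log n$ has size tending to $0$ and power against $C_\theta$ tending to $1$.*

Taking the modulus removes the part of the phase error that is common to all observations. This explains the variance subtracted in $\mathcal Q$. The choice $\theta(u)=2\pi u$ has $\mathcal Q(\theta)=\pi^2/3$, so by Lemma 1(a) it does not minimize $\mathcal Q$.

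The statistic is invariant under permutations and strictly increasing transformations of the variables. If $\theta(1-u)=\theta(u)$, it is also invariant under strictly decreasing ones. An example in $\Theta$ is $\theta(u)=j_0\cos2\pi u$, where $j_0$ is a zero of the Bessel function $J_0$. Thus the order $d/\log d$ is attained with all the invariances required by Roy et al. (2019).

The threshold is entirely due to the unknown marginals. The bounded variable $\cos\sum_j\theta(U_j)$ has mean $0$ under $\Pi$ and mean tending to $1/2$ under $C_\theta$. With known marginals, a bounded number of observations would therefore achieve any prescribed error probabilities.

## 5 Discussion

Pure dependence can be detected from ranks with fewer observations than variables, but the ratio $d/n$ cannot exceed $(1+o(1))\log d/\Lambda$. This threshold concerns the easiest member of $\mathcal C_d$. A particular copula may need many more observations, and we do not claim that the Gaussian kernel tests reach it. For tests invariant under decreasing transformations, we have determined the order but not the constant. Our proof uses compactness and gives no estimate of the width of the transition. The corresponding threshold for $k$-wise independent copulas with $k<d-1$ is also left open.

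## Appendix

**Proof of Lemma 1.** Consider the locally absolutely continuous real functions $y$ on $[0,1)$ with $y(0)=0$ and $\int(1-x^2)y'^2<\infty$. Put
$$Q_0(y)=\int_0^1\big[(1-x^2)y'^2-y^2\big]dx,\qquad\Phi(y)=\int_0^1\cos(|y|\wedge\pi)\,dx.$$
In the orthonormal basis of odd Legendre polynomials, $Q_0(y)=\sum_k(k^2+k-1)y_k^2$. So $Q_0^{1/2}$ is a Hilbert norm that dominates the $L^2$ norm, the embedding into $L^2$ is compact, and odd polynomials are dense. Hence $\Lambda_0=\min\{Q_0(y):\Phi(y)\le0\}$ is attained at some $y\ge0$. We have $\Phi(y)=0$, since otherwise we could shrink $y$.

*First step: $\Lambda\le\Lambda_0$.* The functional $\Phi$ is $C^1$, and its gradient $-\sin(y\wedge\pi)$ at $y$ is nonzero. The Lagrange condition gives
$$(1-x^2)y'(x)=\int_x^1\big[y+\nu\sin(y\wedge\pi)\big].$$
Testing the condition against $y$ shows that $\nu>0$. Thus $y$ is increasing. It is also bounded, since $y'=O((1-x)^{-1/2})$. The function $W=(1-x^2)(xy'-y)$ vanishes at both ends, and
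$$W'=xy\,\big[1-\nu\sin(y\wedge\pi)/y\big].\tag{E1}$$
The bracket is nondecreasing, so $W\le0$. Therefore $y(x)/x$ is nonincreasing and $y(x)\ge xy(1)$. If $y(1)>\pi$, then $\Phi(y)<\int\cos\pi x\,dx=0$, a contradiction.

So $0\le y\le\pi$, and $t\mapsto\int\cos(ty)$ changes sign at $t=1$. If odd polynomials $p_k$ converge to $y$, there are consequently $t_k\to1$ with $\int\cos(t_kp_k)=0$. The functions $t_kp_k(2u-1)$ lie in $\Theta$, and their values of $\mathcal Q$ tend to $\Lambda_0$.

*Second step: part (b).* The angle between $\phi(u)$ and $\phi(1/2)$ is at most $|\vartheta(u)|$. Hence
$$\int\cos(|\vartheta|\wedge\pi)\le\mathrm{Re}\Big\langle\phi(1/2),\int\phi\Big\rangle=0.$$
Define $\bar y\ge0$ by $\bar y(x)^2=\frac12\big[\vartheta(\frac{1+x}2)^2+\vartheta(\frac{1-x}2)^2\big]$. Since $t\mapsto\cos(\sqrt t\wedge\pi)$ is convex, $\Phi(\bar y)\le0$. Also $\int\bar y^2=\int\vartheta^2\ge\mathrm{Var}\,\vartheta(U)$, and the Cauchy–Schwarz inequality gives $\int(1-x^2)\bar y'^2\le\int u(1-u)\vartheta'^2$. So $\mathcal Q(\vartheta)\ge Q_0(\bar y)\ge\Lambda_0\ge\Lambda$.

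*Third step: part (a).* For $\theta\in\Theta$, take $\phi=e^{\mathrm i\theta}$. Since $K\ge0$, we get $\mathcal Q(\theta)\ge\mathcal Q(\vartheta)\ge\Lambda_0$. Thus $\Lambda=\Lambda_0$. By Jensen's inequality, $\Phi(y)\le0$ implies $Q_0(y)\ge\int y^2\ge\pi^2/4$. Finally, $\pi x$ is feasible and has $Q_0=\pi^2/3$. It violates (E1), so it is not a minimizer. ∎

We need some operator notation. Let $\mathcal H$ be complex $L^2[0,1]$, and let $\mathcal H_0$ consist of the functions with integral zero. A positive trace class operator $\sigma=\sum_l\psi_l\langle\psi_l,\cdot\rangle$ on $\mathcal H^{\otimes k}$ has *density* $\sum_l|\psi_l|^2$. It is *centered* if its range lies in $\mathcal H_0^{\otimes k}$, and it is a *state* if its trace is one. A state on $\mathcal H$ is represented by the $\ell^2$-valued function $\phi=(\psi_l)_l$.

Partial traces preserve centeredness and correspond to marginal densities. If $0\preceq\sigma'\preceq\sigma$, then $\sigma'$ inherits centeredness and any upper bound on the density from $\sigma$.

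Fix $a\le n$. Define $0\preceq T\preceq I$ on $\mathcal H^{\otimes a}$ by $\langle\psi,T\psi\rangle=\|P\psi\|^2$, where $\psi$ is viewed as a function of the first $a$ of $n$ variables. In an expression such as $\mathrm{tr}(T^{\otimes k}\bigotimes_i\sigma_i)$, the copies of $\mathcal H$ form an $a\times k$ array. Each $\sigma_i$ acts on a row (an observation), and each $T$ acts on a column (a coordinate).

A *measurement* $S$ is a positive operator valued measure on $\mathbb R$ with total mass $I$. In the state $\rho$, its outcome has distribution $\mathrm{tr}(\rho S(\cdot))$. We identify a self-adjoint operator with its spectral measure. For bounded $r$, put
$$\Gamma_S[r]=\int r(x_1+\dots+x_a)\,S(dx_1)\otimes\dots\otimes S(dx_a).$$
Then $\mathrm{tr}(\Gamma_S[r]\bigotimes_i\rho_i)=\mathrm E\,r(\sum_ix_i)$, where the $x_i$ are independent outcomes in the states $\rho_i$. For $\lambda>0$, let
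$$q_\lambda(x)=\frac{x^2}{1+\lambda x^2},\qquad v_\lambda(S,\rho)=\tfrac12\mathrm E\,q_\lambda(x-x'),$$
where $x,x'$ are independent outcomes in the state $\rho$. The quantity $v_\lambda$ is continuous in $\rho$ for the trace norm. It increases to the variance $\mathrm{Var}_\rho S$ as $\lambda\downarrow0$.

A smooth real function $b$ with $b(0)=b(1)=0$ generates a flow $\varphi_t$ on $[0,1]$. Let $S_b=-\mathrm i(b\,\partial+b'/2)$ be the self-adjoint generator of the unitary group $\psi\mapsto\sqrt{\varphi_t'}\,\psi\circ\varphi_t$. Put
$$b_\alpha(u)=\frac{\sqrt2\sin\pi\alpha u}{\pi\alpha},\qquad S_\alpha=S_{b_\alpha}\qquad(\alpha=1,2,\dots).$$
The $b_\alpha'$ are orthonormal, and $\sum_\alpha b_\alpha(u)b_\alpha(v)=K(u,v)$. Let $Y_\alpha$ be the measurement with outcome $(2^{-1/2}\pm1)\cos\pi\alpha u$, where $u$ is drawn from the density of the state and the sign is fair and independent. Write $\mathcal F_L=\{S_\alpha,Y_\alpha:\alpha\le L\}$.

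**Lemma L1.** *Let $1\le a\le n$.*

*(a) If $\psi\in\mathcal H_0^{\otimes a}$, then $\langle\psi,T\psi\rangle\le e^{-a/(3n+3)}\|\psi\|^2$.*

*(b) If $b$ is as above, $\int b'^2=1$ and $|bb''|\le6$, then $T\preceq(1+3a/n)\,\Gamma_{S_b}[(1+x^2/n)^{-1}]$.*

*(c) If $\lambda\ge2L/n$, then $T\preceq(1+La/n)\big(I-n^{-1}\sum_{S\in\mathcal F_L}\Gamma_S[q_\lambda]\big)$.*

*Proof.* Let $U_1,\dots,U_n$ be independent uniform variables, and put $g=P\psi$.

(a) For $i\le a$, the conditional mean of $g$ given the relative ranks of the other $n-1$ points is zero. So the $n$ values of $g$ obtained by inserting $U_i$ into their gaps sum to zero.

Now add $k$ fresh uniform points and condition on the relative ranks of all points except $U_i$. Then $U_i$ falls in a gap containing $l$ fresh points with probability $(1+l)/(n+k)$. The conditional mean of $g$ is therefore $(n+k)^{-1}\sum_Vg(U_i\to V)$. Here $V$ runs over the fresh points and the arrow denotes substitution.

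Let $\mathrm E_i$ integrate out $U_i$. The case $k=1$ gives $\|\mathrm E_ig\|^2=\|g\|^2/(n+1)$. For distinct $i,i'\le a$, the case $k=2$ gives
$$\langle\mathrm E_ig,\mathrm E_{i'}g\rangle=\frac1{n+2}\mathrm E\Big[\big(\bar g(U_i\to V)+\bar g(U_i\to V')\big)\,g(U_i\to V,U_{i'}\to V')\Big]\le\frac{2\|g\|^2}{(n+1)^2}.$$
For the inequality, integrate out the unshared variable in each factor and apply Cauchy–Schwarz. With $t=a/(n+1)$, it follows that
$$\Big\|g-\tfrac13\sum_{i\le a}\mathrm E_ig\Big\|^2\le\big(1-\tfrac23t+\tfrac19(t+2t^2)\big)\|g\|^2\le(1-t/3)\|g\|^2.$$
The inner product of this function with $\psi$ is $\|g\|^2$. Another application of Cauchy–Schwarz proves (a).

(b), (c) We use a Cramér–Rao argument. The function $\eta=\mathrm E[g\mid U_1,\dots,U_a]$ is a polynomial on each simplex on which the order of its arguments is fixed. Let $D_b=\sum_{i\le a}b(u_i)\partial_i$. The flow preserves ranks, so a change of variables followed by differentiation gives
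$$D_b\eta=\mathrm E\Big[g\sum_{l>a}b'(U_l)\,\Big|\,U_1,\dots,U_a\Big].$$
Take any family of functions $b$ with orthonormal derivatives, and any $m\ge n$. By Bessel's inequality,
$$\langle\psi,T\psi\rangle=2\,\mathrm{Re}\langle\psi,\eta\rangle-\|g\|^2\le2\,\mathrm{Re}\langle\psi,\eta\rangle-\|\eta\|^2-\frac1m\sum_b\|D_b\eta\|^2.\tag{E2}$$

Let $\mathbf S_b$ be the sum of the $a$ copies of $S_b$. The flow preserves each simplex. Hence $\eta$ is in the domain of $\mathbf S_b$, and integration by parts produces no boundary terms. It gives
$$\|D_b\eta\|^2=\|\mathbf S_b\eta\|^2+\int|\eta|^2\Big[\tfrac14\Big(\sum_ib'(u_i)\Big)^2+\tfrac12\sum_i(bb'')(u_i)\Big].\tag{E3}$$
For $H\succeq0$ and $c>0$, we also have, in the sense of quadratic forms,
$$2\,\mathrm{Re}\langle\psi,\eta\rangle-c\langle\eta,(I+H)\eta\rangle\le c^{-1}\langle\psi,(I+H)^{-1}\psi\rangle.\tag{E4}$$

In (b), the bracket in (E3) is at least $-3a$. Use (E2) with $m=n+3a$, and then (E4) with $c=n/m$ and $H=\mathbf S_b^2/n$.

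For $b=b_\alpha$, the bracket equals $M_\alpha-a$, where
$$M_\alpha=\tfrac12\Big(\sum_i\cos\pi\alpha u_i\Big)^2+\sum_i\cos^2\pi\alpha u_i.$$
This is the conditional second moment, given $u_1,\dots,u_a$, of the sum of the outcomes of $Y_\alpha$. Take $m=n+La$. The form subtracted in (E2) is then $n/m$ times the average of the $2L$ forms $I+2L\mathbf S_{b_\alpha}^2/n$ and $I+2LM_\alpha/n$. Apply (E4) to each, and use Jensen's inequality for the random signs. We obtain
$$T\preceq\frac mn\cdot\frac1{2L}\sum_{S\in\mathcal F_L}\Gamma_S\big[(1+2Lx^2/n)^{-1}\big].$$
Since $(1+2Lx^2/n)^{-1}\le1-(2L/n)q_\lambda(x)$, this proves (c). ∎

The next lemma follows the characteristic function method of Esseen (1968).

**Lemma L2.** *There is a convex nonincreasing function $\Psi$ on $[0,\infty)$ with $\Psi(0)=1$, $\Psi(t)\le1-t+3t^2$ and $\Psi(\infty)=0$ such that, for all measurements, states and $\lambda>0$,*
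$$\mathrm{tr}\Big(\Gamma_S[(1+\lambda x^2)^{-1}]\bigotimes_i\rho_i\Big)\le\Psi\Big(\lambda\sum_iv_\lambda(S,\rho_i)\Big).$$

*Proof.* Let $s$ have density $e^{-|s|}/2$, so that $\mathrm E\cos zs=(1+z^2)^{-1}$. Put
$$\xi_z=(1+z^{-2})(1-\cos zs),\qquad\Psi(t)=\sup_{z>0}\mathrm Ee^{-t\xi_z}.$$
Then $\mathrm E\xi_z=1$ and $\mathrm E\xi_z^2=6(1+z^2)/(1+4z^2)\le6$, which gives the quadratic bound. The distribution of $\xi_z$ extends continuously to $z\in[0,\infty]$. The limits are the distributions of $s^2/2$ and $1-\cos2\pi U$. None of these distributions has an atom at zero, so $\Psi(\infty)=0$ by Dini's theorem.

Let $\chi_i$ be the characteristic function of the outcome $x_i$. The trace in question equals $\mathrm E\cos(\sqrt\lambda s\sum_ix_i)$, which is at most
$$\mathrm E\prod_i|\chi_i(\sqrt\lambda s)|\le\mathrm E\exp\Big(-\tfrac12\sum_i\big(1-|\chi_i(\sqrt\lambda s)|^2\big)\Big).$$
Now $1-|\chi_i(\sqrt\lambda s)|^2$ is the mean over $x_i,x_i'$ of $\lambda q_\lambda(x_i-x_i')\,\xi_{\sqrt\lambda|x_i-x_i'|}$. So the exponent is $-\lambda\sum_iv_\lambda(S,\rho_i)$ times a mixture of the $\xi_z$. Jensen's inequality finishes the proof. ∎

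Divide a compact interval $J\subset(0,1)$ into $M$ equal cells. Let $F_{J,M}$ be the projection onto the functions that are supported in $J$ and have integral zero on every cell.

**Lemma L3.** *Let $b,\tilde b$ be linearly independent real analytic functions on $[0,1]$ that vanish at both ends, with $b>0$ on $(0,1)$. Given $J$ and $B,\epsilon>0$, for all sufficiently large $M$ and sufficiently small $\lambda$,*
$$v_\lambda(S_b,\rho)+v_\lambda(S_{\tilde b},\rho)\le B\quad\Longrightarrow\quad\mathrm{tr}(\rho F_{J,M})\le\epsilon.$$

*Proof.* Suppose there are counterexamples, represented by $\phi_k$, with $M_k\to\infty$ and $\lambda_k\to0$. Choose $c_k$ so that $\mathrm Eq_{\lambda_k}(x-c_k)\le2B$ for the outcome $x$ of $S_b$. Let $\psi_k$ be the spectral projection of $\phi_k$ onto $\{|S_b-c_k|\le\lambda_k^{-1/2}\}$. Then
$$\|\psi_k-\phi_k\|^2\le4B\lambda_k,\qquad\|(S_b-c_k)\psi_k\|^2\le4B.$$
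Define $\tilde c_k$ and $\tilde\psi_k$ in the same way.

The functions $\psi_k'-\mathrm ic_k\psi_k/b$ are bounded in $L^2_{loc}(0,1)$, so $|\psi_k|$ is bounded in $H^1_{loc}$. Along a subsequence, $|\psi_k|^2$ converges locally uniformly to a continuous function $g$. It is not identically zero, because $\int_J|\phi_k|^2>\epsilon$. The pointwise inner products $\langle\psi_k,\tilde\psi_k\rangle_{\ell^2}$ converge to $g$ in $L^1_{loc}$.

For real $\zeta\in C_c^\infty(0,1)$, the operator $S_{\tilde b}\,\zeta b-\zeta\tilde b\,S_b$ is multiplication by a bounded function. Applying it to $\psi_k$ and pairing with $\tilde\psi_k$ gives
$$\int\zeta\,(\tilde c_kb-c_k\tilde b)\,\langle\psi_k,\tilde\psi_k\rangle_{\ell^2}=O(1).$$
If $(c_k,\tilde c_k)$ were unbounded, normalization would give $(\tilde cb-c\tilde b)g=0$ for some unit vector $(c,\tilde c)$. This contradicts analyticity and linear independence. So $c_k$ is bounded, and $\psi_k$ is bounded in $H^1(J)$. Poincaré's inequality now gives $\|F_{J,M_k}\psi_k\|=O(1/M_k)$, a contradiction. ∎

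**Lemma L4.** *For every $\epsilon>0$, there are $L\ge2$ and $\kappa,\delta>0$ with the following property. Every centered state $\rho$ on $\mathcal H$ whose density is within $\delta$ of $1$ in $L^1$ satisfies*
$$\sum_{S\in\mathcal F_L}v_\kappa(S,\rho)\ge L+\Lambda-\epsilon.$$

*Proof.* Call a state *flat* if it is centered and has density $1$. In a flat state, $\mathrm{Var}_\rho Y_\alpha=3/4$. Put $e_\alpha=\mathrm{Var}_\rho S_\alpha-1/4$.

If $e_\alpha<\infty$, then $\phi$ is locally $H^1$ away from the zeros of $b_\alpha$, and $\mathrm{Re}\langle\phi,\phi'\rangle=0$. Write $s=|\phi'|$ and $\chi=\mathrm{Im}\langle\phi,\phi'\rangle$, so that $|\chi|\le s$. Direct calculation gives
$$e_\alpha=\int b_\alpha^2s^2-\Big(\int b_\alpha\chi\Big)^2=\frac12\iint\big[(b_\alpha s)^2(u)+(b_\alpha s)^2(v)-2(b_\alpha\chi)(u)(b_\alpha\chi)(v)\big].$$
The last integrand is nonnegative. If $\sum_\alpha e_\alpha<\infty$, then $\phi\in H^1_{loc}(0,1)$. Tonelli's theorem and $K\ge0$ give
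$$\sum_\alpha e_\alpha\ge\frac12\iint\big[K(u,u)s(u)^2+K(v,v)s(v)^2-2K(u,v)s(u)s(v)\big].$$
This integrand dominates $\big(\sqrt{K(u,u)}s(u)-\sqrt{K(v,v)}s(v)\big)^2$, so $\int u(1-u)s^2<\infty$. The right side is then $\mathcal Q(\vartheta)$. By Lemma 1(b), every flat state has $\sum_\alpha e_\alpha\ge\Lambda$.

Next consider centered states $\rho_k$ whose densities tend to $1$ in $L^1$. Suppose that $v_{\lambda_k}(S_1,\rho_k)+v_{\lambda_k}(S_2,\rho_k)$ is bounded for some $\lambda_k\to0$. Apply Lemma L3 with $J$ close to $[0,1]$. For large $k$, all but an arbitrarily small part of the trace of $\rho_k$ lies on a fixed finite-dimensional space of step functions. So a subsequence converges in trace norm to a flat state $\rho$. Along it, for every measurement $S$,
$$\mathrm{Var}_\rho S\le\liminf_kv_{\lambda_k}(S,\rho_k).$$

We use this compactness twice. If for every $L$ some flat state had $\sum_{\alpha\le L}e_\alpha\le\Lambda-\epsilon/2$, a limit of these states would have $\sum_\alpha e_\alpha<\Lambda$. Hence, for some $L\ge2$, all flat states satisfy $\sum_{S\in\mathcal F_L}\mathrm{Var}_\rho S>L+\Lambda-\epsilon/2$. Fix this $L$. Counterexamples to the lemma with $\kappa,\delta\to0$ would have a flat limit violating the last inequality. ∎

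**Lemma L5.** *Fix $\epsilon\in(0,1/2)$ and $0<c_1<c_2$. Let $n$ be sufficiently large, $a\le n/\log^2n$ and $c_1n\log n\le D\le c_2n\log n$. If $\sigma_1,\dots,\sigma_a$ are centered positive operators on $\mathcal H^{\otimes D}$ with densities at most $n^6$, then*
$$\mathrm{tr}\Big(T^{\otimes D}\bigotimes_i\sigma_i\Big)\le e^{-(\Lambda-3\epsilon)aD/n}\prod_i\mathrm{tr}\,\sigma_i+e^{-4aD/n}.$$

*Proof.* Take $L,\kappa,\delta$ from Lemma L4, decreasing $\kappa$ so that $3\kappa(L+4)^2\le\epsilon$. Call a state *good* if it meets the hypothesis of that lemma. Put
$$\lambda=\frac\kappa a,\qquad p=\frac{4L}{\lambda n}=O(\log^{-2}n),\qquad G_0=I-\frac\lambda{4L}\sum_{S\in\mathcal F_L}\Gamma_S[q_\lambda].$$

*First step: one coordinate.* By Lemma L2, $\mathrm{tr}(\Gamma_S[q_\lambda]\bigotimes_i\rho_i)\ge t_S(1-3\lambda t_S)$ whenever $0\le t_S\le\sum_iv_\lambda(S,\rho_i)$. Suppose $a'$ of the states are good. Since $v_\lambda\ge v_\kappa$, we can choose the $t_S$ with sum $a'(L+\Lambda-\epsilon)$. This gives
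$$\mathrm{tr}\Big(G_0\bigotimes_i\rho_i\Big)\le1-\frac\kappa{4L}\cdot\frac{a'}a(L+\Lambda-2\epsilon).\tag{E5}$$

The operator $G_0$ is the mean of $\Gamma_S[\frac12(1+\cos\sqrt\lambda sx)]$ over $\omega=(S,s)$, where $S$ is uniform on $\mathcal F_L$ and $s$ is as in Lemma L2. Given $\omega$, record only which of $n^2$ equal arcs contains each $\sqrt\lambda sx_i$ modulo $2\pi$. Replace the integrand by its supremum over these arcs. This produces an operator
$$G=\mathrm E_\omega\sum_yr_\omega(y)\,E^\omega_{y_1}\otimes\dots\otimes E^\omega_{y_a},\qquad G_0\preceq G\preceq G_0+\frac\pi nI.$$
Here $0\le r_\omega\le1$, and $E^\omega$ is a measurement with $n^2$ outcomes. By Lemma L1(c),
$$T\preceq e^{La/n}\big((1-p)I+pG\big).\tag{E6}$$

*Second step: successive coordinates.* Let $g_k$ be the mean of $\mathrm{tr}(G^{\otimes\mathcal J}\bigotimes_i\sigma_i)$ over uniformly chosen sets $\mathcal J$ of $k$ coordinates. The identity acts on the other coordinates. Thus $g_0=\prod_i\mathrm{tr}\,\sigma_i$ and $g_k\le n^{6a}$. Put
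$$\gamma=\frac{\epsilon\delta^2}{8(L+4)},\qquad k_0=\frac{\gamma D}{4\log n},\qquad h=1-\frac\kappa{4L}(L+\Lambda-3\epsilon).$$

Let $k\le k_0$. Fix $\mathcal J$ and the labels $\omega_j$ for $j\in\mathcal J$. For a string $y$ of $k$ outcomes, let $\sigma_i^y$ be the partial trace over $\mathcal J$ of $(\bigotimes_jE^{\omega_j}_{y_j})\sigma_i$. These positive operators sum to the partial trace of $\sigma_i$. So they are centered and have densities at most $n^6$.

Now $g_k$ is a mean of sums
$$\sum_{y^1,\dots,y^a}r(y^1,\dots,y^a)\prod_i\mathrm{tr}\,\sigma_i^{y^i},\qquad0\le r\le1.$$
To obtain $g_{k+1}$, multiply each nonzero term by the mean of $\mathrm{tr}(G\bigotimes_i\rho_i)$ over a random new coordinate. Here $\rho_i$ is the normalized marginal of $\sigma_i^{y^i}$ at that coordinate.

Suppose that $\mathrm{tr}\,\sigma_i^{y^i}\ge n^6e^{-\gamma D}$ for every $i$. Each normalized density is then at most $e^{\gamma D}$, so its entropy relative to the uniform distribution is at most $\gamma D$. The relative entropies of its one-dimensional marginals therefore sum to at most $\gamma D$. By Pinsker's inequality, at most $2\gamma D/\delta^2$ of these marginals fail to be good. At least $D/2$ coordinates remain, so the mean of $a'/a$ is at least $1-4\gamma/\delta^2$. By (E5), the multiplier is at most $h$ for large $n$.

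Each observation has $n^{2k}\le e^{\gamma D/2}$ strings. So all other terms together contribute at most $an^{6a}e^{-\gamma D/2}$. Hence
$$g_{k+1}\le hg_k+an^{6a}e^{-\gamma D/2}\qquad(k\le k_0).$$

*Third step.* Let $\nu$ be binomial with parameters $D$ and $p$. Since $Dp/k_0\to0$, we have $\Pr(\nu>k_0)\le e^{-k_0}$ for large $n$. Expanding the tensor power of (E6) bounds the trace in the lemma by
$$e^{LaD/n}\,\mathrm Eg_\nu\le e^{LaD/n}\Big[e^{-p(1-h)D}g_0+n^{6a}\big(Dae^{-\gamma D/2}+e^{-k_0}\big)\Big].$$
Here $p(1-h)=(L+\Lambda-3\epsilon)a/n$, which gives the main term. Both $aD/n$ and $a\log n$ are $O(n/\log n)$, whereas $k_0$ has order $n$. So the remainder is at most $e^{-4aD/n}$. ∎

**Lemma L6.** *Let $J=[0.05,0.95]$. For every $B\ge1$, there is an $M$ such that the following holds for all large $n$, all $a\le n$ and all $k$. With $w=e^{4/n}(I-BF_{J,M}/n)$, any positive trace class operators $\sigma_i$ on $\mathcal H^{\otimes k}$ satisfy*
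$$\mathrm{tr}\Big(T^{\otimes k}\bigotimes_i\sigma_i\Big)\le\prod_i\mathrm{tr}(w^{\otimes k}\sigma_i).$$

*Proof.* Take an integer $L\ge2e^{2B}$ and put $t_0=(1-e^{-2B})/(2B)$. Choose $B'$ so that
$$H(t)=L^{-1}+(1-L^{-1})\Psi(B't)$$
satisfies $H(t_0)\le e^{-2B}$. Convexity gives $H(t)\le1-2Bt$ on $[0,t_0]$. Together with monotonicity, this gives $H(t)\le e^{-2Bt}$ on $[0,1]$.

Take $L$ distinct functions $b=b_1\cos\beta+b_2\sin\beta$ with $0\le\beta<\pi/4$. They are positive on $(0,1)$ and pairwise linearly independent, with $\int b'^2=1$ and $|bb''|\le5$. Let $G\succeq T$ be the average of their $L$ bounds from Lemma L1(b).

Call a state *rough* if $\mathrm{tr}(\rho F_{J,M})>1/(2B)$. By Lemma L3, for large $M$ and $n$, a rough state has $v_{1/n}(S_b,\rho)\ge2B'$ for all but at most one of these $b$. Suppose that $tn$ of the states $\rho_1,\dots,\rho_a$ are rough. At most one $b$ can be exceptional for more than half of them. Lemma L2 therefore gives
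$$\mathrm{tr}\Big(G\bigotimes_i\rho_i\Big)\le e^{3a/n}H(t)\le e^{3a/n-2Bt}\le\prod_i\mathrm{tr}(w\rho_i).\tag{E7}$$
The last step uses $1-x\ge e^{-2x}$ on $[0,1/2]$ and $\sum_i\mathrm{tr}(\rho_iF_{J,M})\le tn+a/(2B)$. By homogeneity, the outer inequality holds for all positive trace class $\rho_i$.

We finish with the separability argument of Harrow and Montanaro (2013). With $\mathbf w=w^{\otimes a}$, write
$$\mathbf w^{\otimes k}-G^{\otimes k}=\sum_jG^{\otimes(j-1)}\otimes(\mathbf w-G)\otimes\mathbf w^{\otimes(k-j)}.$$
Approximating its integrands on grids shows that $G$ is a bounded strong limit of finite sums of tensor products of positive operators. Replace the outer factors in the $j$th term by such products. Tracing out their coordinates turns each $\sigma_i$ into a positive operator on the $j$th coordinate. By (E7), the $j$th term has nonnegative trace against $\bigotimes_i\sigma_i$. This passes to the limit, and $T^{\otimes k}\preceq G^{\otimes k}$ completes the proof. ∎

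**Proof of Lemma 2.** We have $f\in\mathcal H_0^{\otimes d}$, $|f|\le n^3$ and $d/n\sim(\log n)/\tau$. For $e\in\mathcal H$, uniformity of the $(d-1)$-dimensional marginals gives
$$\int e(u_j)f\,du_j=\mathrm E_C\Big[e(U_j)-\int e\ \Big|\ U_l,\ l\ne j\Big].$$
This function has norm at most $\|e\|$. Consequently, a projection of rank $M$ in one coordinate maps $f$ to a function of squared norm at most $M$.

Fix a small $\eta>0$, and put $d_0=\lceil\eta d\rceil$ and $D=d-d_0$. Choose $B$, depending only on $\eta$ and $\tau$, so that for large $d$
$$n^6\exp\big((4-B\eta/3)d_0/n\big)\le e^{-4d/n}.\tag{E8}$$
Take $J$ and $M$ from Lemma L6.

In each of the first $d_0$ coordinates, split the identity into three orthogonal projections. These are $F_{J,M}$, the rank $M$ projection onto step functions on $J$, and restriction to the complement of $J$. Let $f_1$ be the part of $f$ in which $F_{J,M}$ occurs at least $d_0/3$ times, and let $f_0=f-f_1$.

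In every component of $f_0$, one of the other two projections occurs at least $d_0/3$ times. Markov's inequality for the first and a union bound for the second give
$$\|f_0\|^2\le3M+n^62^{d_0}10^{-d_0/3}\le3M+1$$
for large $d$. Both $f_0$ and $f_1$ also have squared norm at most $n^6$.

Expand $f^A$ into $2^a$ products of copies of $f_0$ and $f_1$. We bound the squared norm of the image of each product under $P^{\otimes d}$.

*Products with at least $\eta a$ copies of $f_1$.* Replace $T$ by $I$ in the last $D$ coordinates, and apply Lemma L6 to the first $d_0$. Each factor contributes at most $n^6e^{4d_0/n}$. Each copy of $f_1$ contributes a further factor $e^{-Bd_0/(3n)}$. By (E8), the result is at most $e^{-4ad/n}$.

*Products with fewer copies of $f_1$.* Replace $T$ by $I$ in the first $d_0$ coordinates and trace them out. The operators obtained from $f_0$ and $f_1$ are dominated by the one obtained from $f$. They are therefore centered, with densities at most $n^6$. The product of the $a$ traces is at most $(3M+1)^an^{6\eta a}$. For $a\le n/\log^2n$, Lemma L5 gives the bound
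$$(3M+1)^an^{6\eta a}e^{-(\Lambda-3\eta)aD/n}+e^{-4aD/n}.$$
For every $a\le n$, Lemma L1(a) gives the bound $(3M+1)^an^{6\eta a}e^{-aD/(3n+3)}$.

By the triangle inequality, $N_a$ is at most $4^a$ times the larger of the bounds for the two kinds of products. Since $\Lambda<4$, choosing $\eta$ small enough proves both assertions. ∎

**Proof of Theorem 1.** (a) By monotonicity, we may take $n=\lfloor\tau d/\log d\rfloor$ with $\tau=\Lambda-\epsilon$. Divide $[0,1]$ into $n^3$ equal cells, and resample the last coordinate of each observation uniformly within its cell. The new copula is in $\mathcal C_d$ and has density at most $n^3$. The ranks can change only if two observations share a cell, which has probability at most $1/n$. So it suffices to treat the copulas covered by Lemma 2.

Put $a_0=n/\log^2n$. Let $\mathcal H_A\subset L^2([0,1]^n)$ consist of the functions of $(u_i)_{i\in A}$ that have integral zero in each of these variables. Then $f^A\in\mathcal H_A^{\otimes d}$.

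For $A\ne A'$, the spaces $\mathcal H_A$ and $\mathcal H_{A'}$ are orthogonal. The block of $P$ between them equals the corresponding block of $P-I/2$, so it has norm at most $1/2$. Therefore
$$\Big\|\sum_{1\le|A|\le a_0}P^{\otimes d}f^A\Big\|^2\le\sum_{1\le a\le a_0}n^aN_a+4^nn^{6a_0}2^{-d}.$$
This tends to zero by Lemma 2, since $\Lambda/\tau>1$ and $d/n\to\infty$.

By the second bound of Lemma 2, there is a $c>0$ such that the remaining terms of (1) have total norm at most
$$\sum_{a>a_0}\binom naN_a^{1/2}\le\sum_{a>a_0}\big(e\,n^{-c}\log^2n\big)^a\longrightarrow0.$$
All these bounds are uniform in $C$. The $L^2$ norm of (1) dominates the total variation distance, so (a) follows.

(b) Choose $\theta\in\Theta$ with $\mathcal Q(\theta)<\Lambda+\epsilon$. Apply Theorem 3, proved below, with $\tau=\Lambda+\epsilon$, and use monotonicity in $n$. ∎

For Theorem 2, we need the product Ramsey theorem (Graham et al. 1990, Section 5.1).

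**Theorem T1.** *Let $n,d,N$ be positive integers. Color the $d$-tuples of $n$-element subsets of an infinite set with finitely many colors. Then there are $N$-element subsets $V_1,\dots,V_d$ such that all tuples $(A_1,\dots,A_d)$ with $A_j\subset V_j$ have the same color.*

**Proof of Theorem 2.** Let $\varphi$ be the test function and fix $\eta\in(0,1)$. For an $n\times d$ array $m$ of even integers with no ties in any column, let $\bar\varphi(m)$ be the mean of $\varphi$ on $m+[0,1]^{nd}$. Color each tuple of column sets by the values of $\bar\varphi$ at its $(n!)^d$ orderings, rounded down to multiples of $\eta$. Theorem T1 gives $N$-element sets $V_j$ on which $\bar\varphi$ is within $\eta$ of a rank test $\varphi^*$.

Let the $W_{jv}$ be independent and uniform on $[0,1]$. Take the $j$th marginal to be uniform on
$$\bigcup_{v\in V_j}[v+W_{jv},\,v+W_{jv}+\eta].$$
Generate the data from a sample of any copula by the quantile transformations. Except with probability at most $dn^2/N$, no two observations use the same interval in any coordinate. The array $m$ of interval labels then has the same ranks as the data. Given the copula sample, the data are uniform on a unit cube, whose distribution is within $nd\eta$ in total variation of the uniform distribution on $m+[0,1]^{nd}$.

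So the rejection probability of $\varphi$, averaged over the $W_{jv}$, is within $\eta+nd\eta+dn^2/N$ of that of $\varphi^*$. Apply this to both $\Pi$ and $C$. Some choice of the $W_{jv}$ gives power at most
$$\alpha+\|\mathbb P_{C,n}-\mathbb P_{\Pi,n}\|_{TV}+2(\eta+nd\eta+dn^2/N).$$
Let $\eta\to0$ and $N\to\infty$. ∎

**Proof of Theorem 3.** Write $Z_\theta=\sum_iz_i$, with $|z_i|=1$. Let $s\in\mathbb Z^n$ be nonzero, with $\sum_is_i=0$ and $|s|:=\sum_i|s_i|\le4$. Expanding the joint density gives
$$\mathrm E_{C_\theta}\prod_iz_i^{s_i}=\sum_{k\in\{-1,0,1\}^n}2^{-|k|}\beta(s,k)^d,$$
where
$$\beta(s,k)=\mathrm E\exp\Big(\mathrm i\sum_i\big[s_i\theta(\hat U_i)-k_i\theta(U_i)\big]\Big).$$
Here $U_1,\dots,U_n$ are independent and uniform, and $(n+1)\hat U_i$ is the rank of $U_i$.

Uniformly in $k$,
$$\beta(s,k)=\prod_i\int e^{\mathrm i(s_i-k_i)\theta}+O(n^{-1/2}).$$
The function $\theta$ is continuous and nonconstant. So there is a $\gamma<1$ such that $|\beta(s,k)|\le\gamma$ for all $k\ne s$ and large $n$. These terms contribute at most $2^n\gamma^d$, which is smaller than every power of $1/n$.

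The term $k=s$ occurs only if all $|s_i|\le1$. In that case, put $\Xi=\sum_is_i[\theta(\hat U_i)-\theta(U_i)]$. Exchangeability gives $\mathrm E\Xi=0$. By Taylor's theorem,
$$\Xi=\frac1{n+1}\sum_{l:\,s_l=0}\ \sum_is_i\theta'(U_i)\big(\mathbb I[U_l\le U_i]-U_i\big)+O_{L^3}(n^{-1}).$$
Thus $\mathrm E|\Xi|^3=O(n^{-3/2})$. Since $\sum_{i\ne i'}s_is_{i'}=-|s|$, we also have
$$\mathrm E\Xi^2=\frac1n\sum_{i,i'}s_is_{i'}\mathrm E\big[\theta'(U_i)\theta'(U_{i'})K(U_i,U_{i'})\big]+O(n^{-3/2})=\frac{|s|\mathcal Q(\theta)}n+O(n^{-3/2}).$$
Hence $\beta(s,s)=1-|s|\mathcal Q(\theta)/(2n)+O(n^{-3/2})$. As $dn^{-3/2}\to0$,
$$\mathrm E_{C_\theta}\prod_iz_i^{s_i}=(1+o(1))\mu^{|s|},\qquad\mu=\tfrac12e^{-\mathcal Q(\theta)d/(2n)}.$$

Now $n\mu^2=n^{1-\mathcal Q(\theta)/\tau+o(1)}$ grows like a positive power of $n$. Counting coincidences among the indices gives
$$\mathrm E_{C_\theta}|Z_\theta|^2=(1+o(1))n^2\mu^2,\qquad\mathrm E_{C_\theta}|Z_\theta|^4=(1+o(1))n^4\mu^4+O(n^3\mu^2+n^2).$$
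By Chebyshev's inequality, $|Z_\theta|^2/(n^2\mu^2)\to1$ in probability. So the power tends to one.

Under $\Pi$, only the term $k=0$ is present, and $\mathrm E_\Pi|Z_\theta|^2=n+o(1)$. By Markov's inequality, the size tends to zero. ∎
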